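# A short proof of the error estimate for elliptic optimal control on surfaces of codimension 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brett, Dedner and Elliott analysed a piecewise linear finite element method for an elliptic optimal control problem in which the state is tracked on a hypersurface. The hypersurface, its inner product and the desired state are approximated to accuracy $O(\sigma^2)$. For a sufficiently smooth convex domain in $\mathbb R^n$, quasi-uniform meshes of small size $h$, and $\sigma\le Ch^{n/4}$, they bounded the $L^2$ error in the control by $C(\varepsilon)(\sigma+h^{1-\varepsilon})$ for $n=2$ and by $C(\sigma+h^{3/4})$ for $n=3$. Under their hypotheses we give a short proof of the stronger bound $C(\sigma+h)$. The proof uses $H^2$ regularity, the energy norm error estimate, the trace theorem and the embedding $H^1\subset L^6$. It needs no supremum norm error estimate, no adjoint state and no regularity of the control.

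## 1. Introduction

This paper concerns the finite element approximation of a control problem whose state is observed only on a hypersurface $\Gamma$ inside a bounded convex $C^2$ domain $\Omega\subset\mathbb R^n$, $n=2$ or $3$. The problem is

$$\min\ \frac12\int_\Gamma (y-g_\Gamma)^2\,\mathrm dA+\frac\nu2\|\eta\|_{L^2(\Omega)}^2$$

over controls $\eta\in U_{ad}$, where the state solves

$$Ay=\eta\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

The data are an elliptic operator $A$, a desired state $g_\Gamma$, a weight $\nu>0$ and a closed convex set $U_{ad}$, typically given by pointwise bounds.

Brett, Dedner and Elliott [2] discretise the state with linear elements on a quasi-uniform mesh of size $h$. They also replace $\Gamma$, its inner product and $g_\Gamma$ by approximations of accuracy $O(\sigma^2)$, in the sense of Assumption 5.1 below. Their main result, Theorem 5.5 in [2], compares the optimal control $u$ with its discrete counterpart $u_h$. It states that if $\sigma\le Ch^{n/4}$ and $h$ is small, then for every $\varepsilon>0$

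$$\|u-u_h\|_{L^2(\Omega)}\le C\left(\sigma+\begin{cases}C(\varepsilon)h^{1-\varepsilon}&n=2,\\ h^{3/4}&n=3\end{cases}\right).\tag{1.1}$$

Their proof, the only one we know of, bounds $\|u-u_h\|_{L^2(\Omega)}^2$ by differences of objective values. Half the order is then lost in a square root, so those differences must be estimated very accurately. This calls for supremum norm finite element estimates, $W^{2,s}$ and $W^{1,\infty}$ regularity of the state, and $H^1$ bounds for $u$ and $u_h$. The last of these are obtained from the two adjoint equations and a projection formula.

We compare the first order optimality conditions instead, which avoids the square root. It then suffices to estimate the error in the observed state for an arbitrary control in $L^2(\Omega)$. The obstacle is that the exact state of such a control need not be Lipschitz, which makes it awkward to pass between $\Gamma$ and its approximation. We therefore move only the *discrete* state. Its Lipschitz constant is $O(h^{-1/2})$ by Hölder's inequality, so moving it costs $O(\sigma^2h^{-1/2})$. Under the restriction on $\sigma$ in [2], this is $O(\sigma)$.

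The whole argument consists of Lemma 5.2 and Theorem 5.3. Table 1 lists the resulting bounds. Its last row is a by-product and is not needed for (1.1).

| | Restriction | $n=2$ | $n=3$ |
|---|---|---|---|
| Theorem 5.5 in [2] | $\sigma\le Ch^{n/4}$ | $O(\sigma+h^{1-\varepsilon})$ | $O(\sigma+h^{3/4})$ |
| Theorem 5.3 | $\sigma\le Ch^{1/2}$ | $O(\sigma+h)$ | $O(\sigma+h)$ |
| Corollary 5.4 | $\sigma\le Ch$ | $O(h^{3/2})$ | $O(h^{3/2})$ |

*Table 1. Bounds for $\|u-u_h\|_{L^2(\Omega)}$ under Assumption 5.1, for small $h$.*

The individual tools are not new. Testing the two optimality conditions against each other is the standard analysis of variational discretisation, due to Hinze [10], and such comparisons go back at least to Falk [5]. We split the consistency error as in Strang's first lemma (see [4]). Bounding the effect of a displacement by a Lipschitz constant already occurs in (5.5) of [2]. There it is applied to the discrete adjoint state and to exact states of $H^1$ controls. Our contribution is to apply it to discrete states of $L^2$ controls, after which the standard argument goes through.

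Several papers treat neighbouring problems. The paper [6] proves quasi-best approximation results for a general bounded observation operator, assumed to be evaluated exactly on the finite element space. The paper [8] places the control, rather than the observation, on a lower dimensional manifold, and allows polyhedral approximation of it. The recent paper [12] obtains almost second order convergence for controls on a curve in three dimensions, assuming exact integration. Tracking at finitely many points is analysed in [3] and [1].

Section 2 fixes notation, and Sections 3 and 4 state the continuous and discrete problems. The error estimate is proved in Section 5. No result of [2] is used.

## 2. Notation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex open set with $C^2$ boundary. The operator $A$ is given by the bilinear form

$$a(z,v):=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_{x_i}z\,\partial_{x_j}v+a_0zv\Big)\,\mathrm dx .$$

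The matrix $(a_{ij})$ is symmetric and uniformly positive definite with entries in $C^{0,1}(\bar\Omega)$, and $0\le a_0\in L^\infty(\Omega)$. For $\eta\in L^2(\Omega)$, the state $S\eta\in H_0^1(\Omega)$ is defined by

$$a(S\eta,v)=(\eta,v)_{L^2(\Omega)}\qquad\forall v\in H_0^1(\Omega).$$

The embedding $H^1(\Omega)\subset L^6(\Omega)$ and $H^2$ regularity (Theorem 8.12 in [7]) give

$$\|\nabla S\eta\|_{L^6(\Omega)}\le C\|S\eta\|_{H^2(\Omega)}\le C\|\eta\|_{L^2(\Omega)}.\tag{2.1}$$

As in [2], $\Gamma\subset\Omega$ is a $C^2$ hypersurface contained in the boundary of some Lipschitz open set $U\subset\Omega$. It may have a boundary and need not be connected. Its surface measure is finite, and the trace theorem on $U$ (Theorem 1.5.1.3 in [9]) gives

$$\|v\|_{L^2(\Gamma)}\le C\|v\|_{H^1(\Omega)}\qquad\forall v\in H^1(\Omega).\tag{2.2}$$

We use the same symbol for a function and its restriction to a hypersurface. Constants $C$ may depend on the data of the continuous problem and on the constants in the hypotheses, but never on $h$, $\sigma$ or $\eta$.

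## 3. Problem formulation

Let $g_\Gamma\in L^2(\Gamma)$ and $\nu>0$, and let $U_{ad}\subset L^2(\Omega)$ be nonempty, closed and convex. This covers both the box constrained and the unconstrained case of [2]. The control problem is

$$\min_{\eta\in U_{ad}}\ \frac12\|S\eta-g_\Gamma\|_{L^2(\Gamma)}^2+\frac\nu2\|\eta\|_{L^2(\Omega)}^2.\tag{3.1}$$

The functional is continuous, strictly convex and coercive, so it has a unique minimiser $u$. Differentiating along the segment from $u$ to $v$ gives

$$(Su-g_\Gamma,S(v-u))_{L^2(\Gamma)}+\nu(u,v-u)_{L^2(\Omega)}\ge0\qquad\forall v\in U_{ad}.\tag{3.2}$$

## 4. Discretisation

Let $T_h$ be a conforming, shape regular and quasi-uniform family of triangulations of polygons or polyhedra $\Omega_h\subset\Omega$ with $|\Omega\setminus\Omega_h|\le Ch^2$. The corners of $\Omega_h$, by which we mean as usual the vertices of $T_h$ on $\partial\Omega_h$, lie on $\partial\Omega$. Throughout, the mesh size $h<1$ is sufficiently small. The mesh assumptions imply

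$$|T|^{-1}\le Ch^{-n}\qquad\forall T\in T_h.\tag{4.1}$$

Let $V_h\subset H_0^1(\Omega)$ consist of the continuous functions on $\bar\Omega$ that are affine on each $T\in T_h$ and vanish outside the interior of $\Omega_h$. The discrete state $S_h\eta\in V_h$ is defined by

$$a(S_h\eta,v_h)=(\eta,v_h)_{L^2(\Omega)}\qquad\forall v_h\in V_h.$$

The only finite element error estimate we need is the classical one in the energy norm,

$$\|S\eta-S_h\eta\|_{H^1(\Omega)}\le Ch\|\eta\|_{L^2(\Omega)}\qquad\forall\eta\in L^2(\Omega).\tag{4.2}$$

**Remark 4.1.** We recall why the curved boundary does not affect (4.2); compare Section 5.2 in [13]. By Céa's lemma and (2.1), it suffices that $y=S\eta$ and its nodal interpolant $I_hy\in V_h$ satisfy $\|y-I_hy\|_{H^1(\Omega)}\le Ch\|y\|_{H^2(\Omega)}$. On $\Omega_h$ this is the usual interpolation estimate (Chapter 3 in [4]). The rest of $\Omega$, where $I_hy=0$, lies in a boundary strip of width $Ch^2$. Integrating the trace inequality over the surfaces parallel to $\partial\Omega$ gives $\|v\|_{L^2(\Omega\setminus\Omega_h)}\le Ch\|v\|_{H^1(\Omega)}$, which we apply to $y$ and its first derivatives.

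For $\sigma>0$, let $\Gamma_\sigma\subset\Omega$ be a Lipschitz hypersurface of finite measure, let $m_\sigma$ be an inner product on $L^2(\Gamma_\sigma)$, and let $g_{\Gamma,\sigma}\in L^2(\Gamma_\sigma)$. The discrete problem of [2] is

$$\min_{\eta\in U_{ad}}\ \frac12\,m_\sigma(S_h\eta-g_{\Gamma,\sigma},S_h\eta-g_{\Gamma,\sigma})+\frac\nu2\|\eta\|_{L^2(\Omega)}^2.\tag{4.3}$$

As in Section 3, there is a unique minimiser $u_h$, and

$$m_\sigma(S_hu_h-g_{\Gamma,\sigma},S_h(v-u_h))+\nu(u_h,v-u_h)_{L^2(\Omega)}\ge0\qquad\forall v\in U_{ad}.\tag{4.4}$$

## 5. Numerical analysis

The two hypersurfaces are related by a measurable bijection $\Gamma\to\Gamma_\sigma$, written $c\mapsto x(c)$. In [2], $x(c)$ is the point of $\Gamma_\sigma$ on the normal segment through $c$, but the construction plays no role here. A function $w_\sigma$ on $\Gamma_\sigma$ has the lift

$$w_\sigma^l(c):=w_\sigma(x(c)),\qquad c\in\Gamma.$$

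The approximation hypotheses are exactly those of Assumption 5.1 in [2].

**Assumption 5.1.** For all $w_\sigma,z_\sigma\in L^2(\Gamma_\sigma)$,

$$\sup_{c\in\Gamma}|c-x(c)|\le C\sigma^2,\tag{5.1}$$

$$\big|(w_\sigma^l,z_\sigma^l)_{L^2(\Gamma)}-m_\sigma(w_\sigma,z_\sigma)\big|\le C\sigma^2\|w_\sigma^l\|_{L^2(\Gamma)}\|z_\sigma^l\|_{L^2(\Gamma)},\tag{5.2}$$

$$\|g_\Gamma-g_{\Gamma,\sigma}^l\|_{L^2(\Gamma)}\le C\sigma^2.\tag{5.3}$$

We first estimate the error in the observed state.

**Lemma 5.2.** *If (5.1) holds, then for all $\eta\in L^2(\Omega)$,*

$$\|S\eta-(S_h\eta)^l\|_{L^2(\Gamma)}\le C\big(h+\sigma^2h^{-1/2}\big)\|\eta\|_{L^2(\Omega)}.$$

*Proof.* Let $y=S\eta$ and $y_h=S_h\eta$. By (2.2) and (4.2),

$$\|y-y_h\|_{L^2(\Gamma)}\le Ch\|\eta\|_{L^2(\Omega)}.\tag{5.4}$$

On each $T\in T_h$ the gradient of $y_h$ is constant. So Hölder's inequality, followed by (4.1), (4.2) and (2.1), shows that on $T$

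$$\begin{aligned}
|\nabla y_h|=\frac1{|T|}\int_T|\nabla y_h|\,\mathrm dx
&\le|T|^{-1/2}\|\nabla(y_h-y)\|_{L^2(\Omega)}+|T|^{-1/6}\|\nabla y\|_{L^6(\Omega)}\\
&\le C\big(h^{1-n/2}+h^{-n/6}\big)\|\eta\|_{L^2(\Omega)}.
\end{aligned}$$

Both powers of $h$ are at most $h^{-1/2}$, because $n\le3$ and $h<1$. Since $y_h$ is continuous and vanishes outside $\Omega_h$, it is Lipschitz on the convex set $\Omega$ with constant $Ch^{-1/2}\|\eta\|_{L^2(\Omega)}$. Hence, by (5.1),

$$|y_h(c)-y_h^l(c)|\le C\sigma^2h^{-1/2}\|\eta\|_{L^2(\Omega)}\qquad\forall c\in\Gamma.$$

As $\Gamma$ has finite measure, this and (5.4) prove the lemma. ∎

The estimate for the control now follows from the optimality conditions.

**Theorem 5.3.** *In the setting of Sections 2–4, let $u$ and $u_h$ solve (3.1) and (4.3). If Assumption 5.1 holds and $\sigma\le Kh^{1/2}$ for a fixed $K$, then*

$$\|u-u_h\|_{L^2(\Omega)}\le C\big(h+\sigma^2h^{-1/2}\big)\le C(h+\sigma).$$

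*In particular, (1.1) holds whenever $\sigma\le Kh^{n/4}$.*

*Proof.* Put $\theta:=h+\sigma^2h^{-1/2}$, so that $\sigma^2\le\theta\le1+K^2$. Let

$$e:=u_h-u,\qquad w:=Su|_\Gamma-g_\Gamma,\qquad w_\sigma:=S_hu|_{\Gamma_\sigma}-g_{\Gamma,\sigma}.$$

Both residuals are formed with the fixed control $u$. Lemma 5.2 and (5.3) give

$$\|w-w_\sigma^l\|_{L^2(\Gamma)}\le C\theta,\qquad\|Se-(S_he)^l\|_{L^2(\Gamma)}\le C\theta\|e\|_{L^2(\Omega)}.\tag{5.5}$$

Since $\theta$ is bounded, it follows from (5.5), (2.1) and (2.2) that

$$\|w_\sigma^l\|_{L^2(\Gamma)}\le C,\qquad\|Se\|_{L^2(\Gamma)}+\|(S_he)^l\|_{L^2(\Gamma)}\le C\|e\|_{L^2(\Omega)}.\tag{5.6}$$

Add (3.2) with $v=u_h$ to (4.4) with $v=u$. Using $S_hu_h-g_{\Gamma,\sigma}=w_\sigma+S_he$ and $m_\sigma(S_he,S_he)\ge0$, we obtain

$$\begin{aligned}
\nu\|e\|_{L^2(\Omega)}^2&\le(w,Se)_{L^2(\Gamma)}-m_\sigma(w_\sigma,S_he)\\
&=(w-w_\sigma^l,Se)_{L^2(\Gamma)}+(w_\sigma^l,Se-(S_he)^l)_{L^2(\Gamma)}\\
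&\qquad+\Big[(w_\sigma^l,(S_he)^l)_{L^2(\Gamma)}-m_\sigma(w_\sigma,S_he)\Big].
\end{aligned}$$

By (5.5) and (5.6), the first two terms are at most $C\theta\|e\|_{L^2(\Omega)}$. By (5.2) and (5.6), the bracket is at most $C\sigma^2\|e\|_{L^2(\Omega)}$. Therefore

$$\|e\|_{L^2(\Omega)}\le C\theta\le C(h+K\sigma).$$

The last assertion follows because $h^{n/4}\le h^{1/2}$ and $h\le\min(h^{1-\varepsilon},h^{3/4})$. ∎

### 5.1. A higher rate

The proof of (1.1) is now complete. One step in it, (5.4), can be sharpened by a duality argument familiar from Neumann boundary control (see e.g. [11]).

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3,*

$$\|u-u_h\|_{L^2(\Omega)}\le C\big(h^{3/2}+\sigma^2h^{-1/2}\big).$$

*In particular, the error is $O(h^{3/2})$ if $\sigma\le Ch$.*

*Proof.* Let $z:=S\eta-S_h\eta$. Galerkin orthogonality and two uses of (4.2) give

$$\|z\|_{L^2(\Omega)}^2=a(z,Sz-S_hz)\le Ch^2\|\eta\|_{L^2(\Omega)}\|z\|_{L^2(\Omega)}.$$

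Theorem 1.5.1.10 in [9], applied to the bounded Lipschitz set $U$, states that

$$\|v\|_{L^2(\partial U)}^2\le C\big(t\|\nabla v\|_{L^2(U)}^2+t^{-1}\|v\|_{L^2(U)}^2\big)\qquad\forall v\in H^1(U),\ 0<t<1.$$

Taking $v=z$ and $t=h$ improves the factor $h$ in (5.4) to $h^{3/2}$. Lemma 5.2 therefore holds with the factor $\theta:=h^{3/2}+\sigma^2h^{-1/2}$. This still satisfies $\sigma^2\le\theta\le1+K^2$, so the proof of Theorem 5.3 applies unchanged. ∎

**Remark 5.5.** The smoothness of $\partial\Omega$ entered only through (2.1) and (4.2). Both also hold for $A=-\Delta$ on a convex polygon with $\Omega_h=\Omega$, so Corollary 5.4 applies to the two convergence experiments on the unit square in Section 6 of [2]. The orders reported there are close to $1$, below the asymptotic rate proved here. We have not repeated those computations and do not know the reason for the difference.
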